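# A Short Proof of Mean-Square Approximation by the Net with Complex Weights

Claude

*Autonomous unpublished manuscript*

**Abstract—** This article gives a short proof that the net with complex weights (CWN) of Igel'nik, Tabib-Azar, and LeClair approximates every continuous function on the unit cube in the mean square. All nodes share one scale, the phases are random, and the centers are random points of the cube. As in the original theorem, the radial function generated by the external function is integrable and has a nonzero integral. The nodes are also assumed square integrable. The original statement leaves this condition tacit, and we show that it is false without it. Apart from routine integration, the proof uses only the theorems of Arzelà–Ascoli and Weierstrass. It avoids the original limit-integral representation, which fails for three or more inputs.

**Index Terms—** Complex weights, least squares, radial basis functions, random nodes, universal approximation.

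## I. INTRODUCTION

Many nets with one hidden layer are known to be universal approximators under suitable conditions on the activation. Among them are perceptrons [1], [2], radial basis function (RBF) nets [3], elliptic basis function nets [4], and nets with random internal parameters [5]–[8]. Igel'nik, Tabib-Azar, and LeClair [9] added the net with complex weights (CWN). Their approximation theorem concerns the model

$$f_N(x)=a_0+\sum_{n=1}^N a_n\,g_{w,\theta_n,c_n}(x),\qquad x\in I^d=[0,1]^d \tag{1}$$

with the nodes

$$g_{w,\theta,c}(x)=g\Bigg(w^2\,\bigg|\sum_{j=1}^d e^{i\theta_j}(x_j-c_j)\bigg|^2\Bigg) \tag{2}$$

where

- $g$ is a real Borel function on $[0,\infty)$, the *external function*;
- $w>0$ is a scale common to all nodes;
- $\theta_n$ is a random vector of phases, and $c_n\in I^d$ is a random center;
- $a_0,\dots,a_N$ are real *external parameters*, fitted after the nodes are drawn.

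The error is measured by

$$\rho(f,f_N)=\sqrt{E\,\|f-f_N\|^2} \tag{3}$$

where $\|\cdot\|$ is the norm of $L^2(I^d)$. The theorem of [9] says that (3) can be made arbitrarily small for every continuous $f$, provided $g(|t|^2)$ is integrable over $\mathbb R^d$ with a nonzero integral. We prove this for every $d$, with the necessary understanding that the nodes belong to $L^2(I^d)$.

The difficulty is that a node depends on only two real linear forms in $x-c$. For $d\ge3$ it therefore does not concentrate at its center as $w$ grows. The argument of [9] uses a regularized quadratic form, a singular integral over the phases, a limit-integral representation of $f$, a boundary layer, and a Monte Carlo approximation. None of these is needed here. We take phases of order $1/w$ and show directly that the least-squares residual tends to zero.

The assumptions are stated in Section II, and the theorem is proved in Section III. Section IV gives two examples on which direct convolution arguments fail. Section V contains the conclusion and open questions.

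We know of no published proof of the CWN theorem other than the argument in [9], but several of our ingredients are borrowed. Proving density through an annihilator follows Cybenko [1] and Hornik [2]. Their arguments use unrestricted shifts, which are not available here. Weighting the centers by $f$ and shrinking a kernel to a point is the method of [3], [5], and [9]; the proof in [5] was later corrected by Needell *et al.* [7]. Gaussian averaging is a classical tool for radial functions, as in Schoenberg [10]. Our use of the Weierstrass theorem is Lerch's proof of uniqueness for the Laplace transform [11]. The passage from a dense span to random nodes appears in [6] and [8]. What we add is the choice of small phases and its use on the correlation of the residual with $f$.

## II. ASSUMPTIONS ON THE CWN

As in [9], the pairs $(\theta_n,c_n)$ are independent and uniform on $\Theta^d\times I^d$, where $\Theta=[0,\pi-\Delta]\cup[\pi+\Delta,2\pi]$. We allow any $0\le\Delta<\pi$. Modulo $2\pi$, the set $\Theta$ is an arc around zero. Any density that is positive almost everywhere on $\Theta^d\times I^d$ would serve equally well.

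The conditions of [9] on the external function are

$$\int_{\mathbb R^d}\big|g(|t|^2)\big|\,dt<\infty, \tag{A1}$$

$$\int_{\mathbb R^d}g(|t|^2)\,dt\ne0. \tag{A2}$$

The use of the distance (3) presupposes that

$$g_{w,\theta,c}\in L^2(I^d)\quad\text{for each } w>0 \text{ and almost all }(\theta,c). \tag{B}$$

This holds for every locally bounded $g$, and so for every continuous $g$. Although (B) is not written out in [9], it cannot be dropped.

**Proposition 1:** For every $d$ there is a function $g$ satisfying (A1) and (A2) such that, for $f(x)=x_1$, every random net (1) has $\rho(f,f_N)\ge1/\sqrt{12}$.

*Proof:* Let $r=\min(d,2)$ and $g(t)=t^{-r/4}e^{-t}$, with $g(0)=0$. Then (A1) and (A2) hold. Write $L_nz=\sum_j e^{i\theta_{nj}}z_j$. Almost surely each $L_n$ has real rank $r$, each $c_n$ is interior, and $L_m(c_n-c_m)\ne0$ for $m\ne n$. Near $c_n$ the square of the $n$th node is comparable to the nonintegrable function $|L_n(x-c_n)|^{-r}$, while the other nodes are bounded. Hence $\rho<\infty$ forces $f_N=a_0$ almost surely. Finally, $\|x_1-a_0\|^2\ge1/12$. ∎

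From now on (A1), (A2), and (B) are assumed. For $d\ge2$ they imply

$$A:=\int_{\mathbb R^2}\big|g(|t|^2)\big|\,dt<\infty. \tag{4}$$

Indeed, (B), applied to one node of rank two with an interior center, makes $g(|t|^2)$ square integrable, and hence integrable, on a small disc about the origin. Outside the disc, integrability follows from (A1) in polar coordinates.

## III. UNIVERSAL APPROXIMATION CAPABILITY

Below, $u$ ranges over $\mathbb R$, and $y$ and $v$ range over $\mathbb R^{d-1}$. For $d=1$ the variables $y$ and $v$ are absent, and $v\cdot y=|y|=0$.

The basic idea is that phases of order $1/w$ turn a node into the kernel $g(u^2+(v\cdot y)^2)$, in which $v$ is free. For $v\neq0$ this kernel is integrable over all $u$ and any bounded set of $y$. This follows from (4) on taking $v\cdot y$ as a coordinate. For $d=1$ its integrability is (A1). The first lemma passes from this kernel to the radial kernel of (A2).

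**Lemma 1:** Assume (A1), (A2), and (B). Let $S$ be continuous on $\mathbb R^{d-1}$ with compact support. If

$$\iint S(y)\,g\big(u^2+(v\cdot y)^2\big)\,du\,dy=0 \tag{5}$$

for almost all $v$, then $S(0)=0$.

*Proof:* For $\lambda>0$ put

$$F(\lambda)=\iint S(y)\,g\big(u^2+\lambda^2|y|^2\big)\,du\,dy.$$

By (A1) and dominated convergence, as $\lambda\to\infty$,

$$\lambda^{d-1}F(\lambda)=\iint S(y/\lambda)\,g\big(u^2+|y|^2\big)\,du\,dy\;\longrightarrow\; S(0)\int_{\mathbb R^d}g(|t|^2)\,dt.$$

In view of (A2), it is enough to show that $F=0$ almost everywhere. For $d\le2$ this is exactly (5).

Let $d\ge3$. Multiply (5) by $e^{-k|v|^2}$ and integrate over $v$. For each fixed $y\neq0$, choose the first axis of the $v$-space along $y$, so that $v\cdot y=v_1|y|$. The other coordinates of $v$ contribute a positive constant factor, and we obtain

$$\int_0^\infty F(\lambda)\,e^{-k\lambda^2}\,d\lambda=0,\qquad k=1,2,\dots \tag{6}$$

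Fubini's theorem applies, and $F$ is integrable, because $d-1\ge2$ and

$$\int_0^\infty\!\!\iint\big|S(y)\,g(u^2+\lambda^2|y|^2)\big|\,du\,dy\,d\lambda=\frac A2\int\frac{|S(y)|}{|y|}\,dy<\infty.$$

By (6), the finite signed measure $F(\lambda)e^{-\lambda^2}d\lambda$ annihilates every polynomial in the variable $s=e^{-\lambda^2}\in(0,1)$. By the Weierstrass theorem this measure is zero. ∎

The second lemma shows that nodes of a single large scale span enough functions.

**Lemma 2:** Assume (A1), (A2), and (B). For each $w>0$ let $V_w$ be a closed subspace of $L^2(I^d)$ that contains $g_{w,\theta,c}$ for almost all $(\theta,c)\in\Theta^d\times I^d$. Then $\operatorname{dist}(f,V_w)\to0$ as $w\to\infty$, for every $f\in L^2(I^d)$.

*Proof:* Let $h_w$ be $f$ minus its orthogonal projection on $V_w$. Extend $f$ and $h_w$ by zero outside $I^d$, and form the correlation

$$R_w(z)=\int h_w(x)\,f(x-z)\,dx,\qquad z\in\mathbb R^d.$$

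Then $R_w(0)=\|h_w\|^2=\operatorname{dist}(f,V_w)^2$, and $R_w$ vanishes outside $[-1,1]^d$. Since $\|h_w\|\le\|f\|$, the Cauchy–Schwarz inequality gives

$$|R_w(z)|\le\|f\|^2,\qquad |R_w(z)-R_w(z')|\le\|f\|\;\|f(\cdot-z)-f(\cdot-z')\|_{L^2(\mathbb R^d)}.$$

The functions $R_w$ are thus uniformly bounded and equicontinuous. By the Arzelà–Ascoli theorem, every sequence $w\to\infty$ has a subsequence along which $R_w$ converges uniformly to a continuous function $R$. It suffices to prove that $R(0)=0$. Let $w$ run through this subsequence.

For $w>|v|$ choose the phases

$$\theta_j=\arcsin(v_j/w)\quad(j<d),\qquad\theta_d=0. \tag{7}$$

The residual $h_w$ is orthogonal to almost every node. A node depends on its phases only through the differences $\theta_j-\theta_d$, and only countably many $w$ are involved. Hence, for almost every $v$ and all sufficiently large $w$, the phases (7) give $h_w\perp g_{w,\theta,c}$ for almost all $c\in I^d$.

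Multiply this orthogonality relation by $f(c)$, integrate over $c$, and put $z=x-c$. The result is

$$\int R_w(z)\,g\Big(w^2\Big|\sum_{j=1}^d e^{i\theta_j}z_j\Big|^2\Big)\,dz=0. \tag{8}$$

Write $y=(z_1,\dots,z_{d-1})$ and replace $z_d$ by $u=w\big(z_d+\sum_{j<d}y_j\cos\theta_j\big)$. Then $w\sum_je^{i\theta_j}z_j=u+i\,v\cdot y$, and (8) becomes

$$\iint R_w\Big(y,\ \frac uw-\sum_{j<d}y_j\cos\theta_j\Big)\,g\big(u^2+(v\cdot y)^2\big)\,du\,dy=0. \tag{9}$$

The integrand is dominated by the integrable function

$$\|f\|^2\,\mathbf 1_{[-1,1]^{d-1}}(y)\,\big|g\big(u^2+(v\cdot y)^2\big)\big|.$$

The same bound holds with $|h_w|$ and $|f|$ in place of $h_w$ and $f$, which justifies the use of Fubini's theorem in (8).

Now let $w\to\infty$. Since $\cos\theta_j\to1$, equation (9) tends to (5) with $S(y)=R\big(y,-\sum_{j<d}y_j\big)$. Lemma 1 gives $R(0)=S(0)=0$. ∎

It remains to draw the nodes at random.

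**Theorem (Universal Approximation by the CWN):** Assume (A1), (A2), and (B), and let the pairs $(\theta_n,c_n)$ be sampled as in Section II. Let $f$ be continuous on $I^d$, or merely square integrable, and let $\varepsilon>0$. Then for every sufficiently large $w$ there is an $N$ such that the CWN (1), with external parameters minimizing $\|f-f_N\|$, satisfies

$$\rho(f,f_N)<\varepsilon.$$

*Proof:* By (B), a random node of scale $w$ is a random element of the separable space $L^2(I^d)$. Let $\Sigma_w$ be the support of its distribution, and let $V_w$ be the closed span of $\Sigma_w$ and the constant $1$. Almost every node lies in $\Sigma_w$. By Lemma 2, $\operatorname{dist}(f,V_w)<\varepsilon$ for all large $w$. Fix such a $w$.

Take a countable base of open balls in $L^2(I^d)$. Each ball that meets $\Sigma_w$ has positive probability, so almost surely it contains a sampled node. The sampled nodes therefore almost surely form a dense subset of $\Sigma_w$, and

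$$\|f\|\ \ge\ \|f-f_N\|\ \longrightarrow\ \operatorname{dist}(f,V_w)\qquad(N\to\infty).$$

Bounded convergence yields $\rho(f,f_N)\to\operatorname{dist}(f,V_w)<\varepsilon$. ∎

*Comment:* Some realization of $f_N$ has $\|f-f_N\|<\varepsilon$, so the deterministic form of the theorem follows too. The lemmas of [9] also remove thin stripes about the lines $\theta_1-\theta_2\in\pi\mathbb Z$ from the domain of the phases. This can be done here if their width is chosen after $w$ and $N$. The probability $p$ that all $N$ nodes avoid the stripes is then as close to one as desired, and conditioning on this event multiplies $\rho^2$ by at most $1/p$.

## IV. MATHEMATICAL EXAMPLES

These examples are not used in the proof. They show why two more familiar arguments do not give the theorem when $d\ge3$.

*Example 1—Convolution in $d$ Variables:* Lemma 2 of [9] asserts, after a normalization of $g$, that at interior points

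$$f(x)=\lim_{w\to\infty}w^d\int_D\int_{I^d}f(c)\,g_{w,\theta,c}(x)\,dc\,d\theta \tag{10}$$

where $D$ is a fixed set of phases of positive measure. Take $d\ge3$, $g(t)=e^{-t}$, and $f=1$, and let $x$ be the center of the cube. The map $z\mapsto\sum_je^{i\theta_j}z_j$ has norm at most $\sqrt d$ and vanishes on a subspace of dimension $d-2$. Thus $g_{w,\theta,c}(x)\ge e^{-d}$ whenever $x-c$ lies within $1/w$ of that subspace. For $w\ge4$ such centers fill a volume of at least $\kappa w^{-2}$ in $I^d$, where $\kappa>0$ depends only on $d$. The expression under the limit in (10) therefore grows at least like $w^{d-2}$, and no constant normalization makes (10) true.

*Example 2—Convolution in Two Variables:* One may instead expand $f$ in plane waves and approximate each wave by an RBF net in the two real coordinates of $\sum_je^{i\theta_j}x_j$. The approximate-identity argument of [3] then needs a nonzero integral of $g(|t|^2)$ over $\mathbb R^2$, which (A2) does not provide. For $g(t)=(1-t)e^{-t}$,

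$$\int_{\mathbb R^m}g(|t|^2)\,dt=\pi^{m/2}\Big(1-\frac m2\Big).$$

The integral over the plane vanishes. Nevertheless (A1), (A2), and (B) hold for every $d\ge3$, so the theorem of Section III applies.

## V. CONCLUSION AND FUTURE WORK

Under (A1), (A2), and square integrability of the nodes, mean-square approximation by the CWN follows from one change of variables and one Gaussian average. The proof keeps the common scale, the random parameters, and the centers in the cube. It also shows that the target need only be square integrable, that every sufficiently large scale works, and that the phases may be confined to an arbitrarily short arc about zero.

Like the theorem of [9], ours gives no bound on $w$ or $N$. Such bounds for smooth targets are a natural next problem. Another is whether the theorem remains true, for all $g$ admitted here, when the phases must avoid stripes whose width is fixed in advance.

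## REFERENCES

[1] G. Cybenko, "Approximation by superpositions of a sigmoidal function," *Math. Control Signals Syst.*, vol. 2, pp. 303–314, 1989.

[2] K. Hornik, "Approximation capabilities of multilayer feedforward networks," *Neural Networks*, vol. 4, pp. 251–257, 1991.

[3] J. Park and I. W. Sandberg, "Universal approximation using radial-basis-function networks," *Neural Comput.*, vol. 3, pp. 246–257, 1991.

[4] J. Park and I. W. Sandberg, "Nonlinear approximations using elliptic basis function networks," *Circuits Syst. Signal Process.*, vol. 13, pp. 99–113, 1994.

[5] B. Igelnik and Y.-H. Pao, "Stochastic choice of basis functions in adaptive function approximation and the functional-link net," *IEEE Trans. Neural Networks*, vol. 6, pp. 1320–1329, 1995.

[6] G.-B. Huang, L. Chen, and C.-K. Siew, "Universal approximation using incremental constructive feedforward networks with random hidden nodes," *IEEE Trans. Neural Networks*, vol. 17, pp. 879–892, 2006.

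[7] D. Needell, A. A. Nelson, R. Saab, P. Salanevich, and O. Schavemaker, "Random vector functional link networks for function approximation on manifolds," *Front. Appl. Math. Statist.*, vol. 10, art. 1284706, 2024.

[8] J. E. Darges, "On high probability of universal approximation in random basis expansions with non-continuous weight sampling," arXiv:2607.16551, 2026.

[9] B. Igel'nik, M. Tabib-Azar, and S. R. LeClair, "A net with complex weights," *IEEE Trans. Neural Networks*, vol. 12, pp. 236–249, 2001.

[10] I. J. Schoenberg, "Metric spaces and completely monotone functions," *Ann. Math.*, vol. 39, pp. 811–841, 1938.

[11] D. V. Widder, *The Laplace Transform*. Princeton, NJ: Princeton Univ. Press, 1941.
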